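\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amsfonts,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\gL}{g(\mathbf{L})}
\newcommand{\CX}{C_{\mathbf{X}}}
\newcommand{\gap}{\epsilon_{gen}(\mathcal{A}_{\mathcal{S}})}

\begin{document}
\begin{frontmatter}
\title{A Short Proof of the Generalization Bound for\\ Deep Graph Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Deep graph convolutional networks (GCNs) are commonly trained by stochastic gradient descent (SGD). Yang, Li, Feng and Zhuang bounded their generalization gap by comparing two runs of SGD through a perturbation analysis of back-propagation. In this paper, we give a proof of about one page that needs no such comparison. The vector of predictions at all nodes stays in a Euclidean ball, and a prediction at one node is a linear function of that vector. The classical estimate for linear predictors therefore applies. The proof uses no Lipschitz condition on derivatives, and the only result it quotes is McDiarmid's inequality. It also strengthens the theorem: the term exponential in the number $T$ of iterations is replaced by the minimum of a term linear in $T$ and a term independent of $T$.
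\end{abstract}
\end{frontmatter}

\section{Introduction}
A graph convolutional network predicts node labels by applying, in turn, a graph filter, a learned linear map and a nonlinearity. A basic theoretical question is how the difference between its test and training errors depends on the filter and on the depth.

Verma and Zhang \cite{VZ} studied this question for a single layer by means of algorithmic stability. Yang, Li, Feng and Zhuang \cite{YLFZ} treated arbitrary depth. Their main theorem bounds the gap after $T$ steps of SGD on $m$ samples by $m^{-1/2}$ times a quantity exponential in $T$. The proof derives the back-propagation formulas, estimates how each back-propagated gradient varies with the weights, and inserts these estimates into a recursion for two coupled runs of SGD. It passes through seven lemmas and two intermediate theorems.

In this paper, we show that gradient variations need not be estimated. The hypotheses of \cite{YLFZ} control the Frobenius norm of the entire feature matrix, and hence the Euclidean norm of the entire output vector. Bounding the length of each SGD step also controls how far this vector moves. After that, the network and the algorithm play no further role.

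Our contributions are the following.
\begin{itemize}
\item We prove the main theorem of \cite{YLFZ} from one forward induction over the layers and one standard estimate for a ball. Both are proved in full.
\item The resulting bound has explicit constants, holds under weaker assumptions, and has no exponential dependence on $T$.
\item As a supplement, which the main proof does not use, we recover the stability estimate of \cite{YLFZ} by differentiating the same induction once more.
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} states the theorem and deduces it from two lemmas. Section~\ref{sec:impl} gives further consequences, and Section~\ref{sec:concl} concludes. The lemmas are proved in the \textbf{Appendix}.

\section{Related Work}\label{sec:related}
The theorem comes from the literature on stability, whereas our tools come from the literature on Rademacher complexity.

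\textbf{Rademacher Complexity.} Lemma~\ref{lem:ball} is the classical bound for linear predictors of bounded norm; see Bartlett and Mendelson \cite{BM}. Its proof uses symmetrization and the Ledoux--Talagrand contraction principle \cite{LT}, in the form given by Meir and Zhang \cite{MZ}. The closest precedent for our use of it is the work of El-Yaniv and Pechyony \cite{EP}. They identify a transductive hypothesis with its vector of predictions and bound the complexity of the resulting set of vectors. Oono and Suzuki \cite{OS} take this view for multi-scale graph networks and obtain bounds in terms of the Frobenius norm of the propagated features. Other Rademacher bounds for graph networks appear in \cite{Esser,Lv,Mart}, and a Cauchy--Schwarz estimate on the whole score matrix is used in \cite[Appendix K]{Abdous}.

\textbf{Algorithmic Stability.} Bousquet and Elisseeff \cite{BE} derived generalization from uniform stability, and Hardt et al.\ \cite{HRS} introduced the recursion for coupled runs of SGD on which \cite{VZ,YLFZ} rely. Zhou and Wang \cite{ZW} also study the stability of multi-layer GCNs. Cong et al.\ \cite{Cong} do so for transductive gradient descent, using Lipschitz and smoothness constants of the network. Our main proof uses neither stability nor smoothness constants.

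\textbf{Other Methodologies.} Restricting attention to a neighborhood of the initialization is a familiar device \cite{NK}. Tang and Liu \cite{TL} apply it to graph networks trained by SGD. Their ball lies in parameter space, and their bounds depend on its dimension. Ours lies in the space of outputs, and no dimension appears. Layer-by-layer derivative estimates are also standard (see, e.g., \cite{Flynn}), and Lemma~\ref{lem:net} is a version, for the whole output vector, of the first-order estimates in \cite[Lemmas 5 and 6]{YLFZ}. What we add is the observation that these tools suffice for the theorem of \cite{YLFZ} and give the same leading constant.

\section{Preliminaries and Notations}\label{sec:prelim}
We work in the setting of \cite{YLFZ}. The symbol $\|\cdot\|_2$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\odot$ the entrywise product.

\subsection{Deep Graph Convolutional Networks}
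Fix a graph with $N$ nodes, a filter $\gL\in\R^{N\times N}$ and a feature matrix $\X\in\R^{N\times d_0}$. Put $C_g=\|\gL\|_2$ and $\CX=\|\X\|_F$. A GCN with $K\ge0$ hidden layers has parameters $\theta=(\W^{(1)},\dots,\W^{(K+1)})$, where $\W^{(k)}\in\R^{d_{k-1}\times d_k}$ and $d_{K+1}=1$. Starting from $\X^{(0)}=\X$, it computes
\begin{equation}\label{eq:model}
\Z^{(k)}=\gL\X^{(k-1)}\W^{(k)},\quad \X^{(k)}=\sigma(\Z^{(k)}),\quad 1\le k\le K+1,
\end{equation}
with $\sigma$ applied entrywise. The output vector is $\y(\theta)=\X^{(K+1)}\in\R^N$. If $\bd_{\x}$ is the coordinate vector of node $\x$, the prediction at that node is
\[
f(\x|\theta)=\bd_{\x}^\top\y(\theta).
\]
We measure parameters in the Euclidean norm $\|\theta\|=(\sum_k\|\W^{(k)}\|_F^2)^{1/2}$.

\subsection{The SGD Algorithm}
The training set $\mathcal S=\{(\x_j,y_j)\}_{j=1}^m$ consists of independent draws from a distribution $\mathcal D$ on node--label pairs. The algorithm $\mathcal A_{\mathcal S}$ starts from a fixed $\theta_0$, draws $i_1,\dots,i_T$ independently and uniformly from $\{1,\dots,m\}$, and sets
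\begin{equation}\label{eq:sgd}
\theta_t=\theta_{t-1}-\eta\nabla_\theta\,\ell\big(f(\x_{i_t}|\theta_{t-1}),y_{i_t}\big),
\end{equation}
where $\ell$ is the loss and $\eta>0$. We regard the two risks as functions of an output vector $\bv\in\R^N$:
\[
R(\bv)=\E_{(\x,y)\sim\mathcal D}\,\ell(\bd_{\x}^\top\bv,y),\qquad
R_{emp}(\bv)=\frac1m\sum_{j=1}^m\ell(\bd_{\x_j}^\top\bv,y_j).
\]
With $\E_{\mathcal A}$ denoting the average over the indices, the generalization gap is
\[
\gap=\E_{\mathcal A}\big[R(\y(\theta_T))-R_{emp}(\y(\theta_T))\big].
\]

\subsection{Bounded Differences}
We quote one result without proof.
\begin{lemma}[McDiarmid \cite{McD}]\label{lem:mcd}
Let $\Phi$ be a function of $m$ independent random variables that changes by at most $c$ when any one of them is changed. For $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Phi\le\E\Phi+c\sqrt{\tfrac m2\log\tfrac1\delta}.
\]
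\end{lemma}

\section{Main Results}\label{sec:main}
\subsection{Assumptions}
\textbf{Assumption 1.} The activation $\sigma$ is continuously differentiable, $|\sigma'|\le\alpha_\sigma$, and $\sigma(0)=0$.

\textbf{Assumption 2.} Labels and predictions lie in $I=[y_{\min},y_{\max}]$. The loss $\ell:I\times I\to[0,M]$ is continuous, and is continuously differentiable in its first argument with $|\partial_1\ell|\le\alpha_\ell$.

\textbf{Assumption 3.} The iterates $\theta_0,\dots,\theta_T$ lie in the convex set
\[
\Theta=\{\theta:\ \|\W^{(k)}\|_2\le B\text{ for all }k\}.
\]

To define $R$ and $R_{emp}$ on all of $\R^N$, we clip the first argument of $\ell$ to $I$. This preserves the range $[0,M]$ and the Lipschitz constant $\alpha_\ell$.

In \cite{YLFZ} it is also assumed that $\sigma'$ is $\nu_\sigma$-Lipschitz and that $\partial_1\ell(\cdot,y)$ is $\nu_\ell$-Lipschitz. We call these the \emph{smoothness assumptions}. Theorem~\ref{thm:main} does not require them.

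\subsection{Generalization Gap}
Set
\[
q=B\alpha_\sigma C_g,\qquad
\Gamma=\sqrt{K+1}\,\alpha_\sigma C_g\CX\, q^K,\qquad
C=\eta\alpha_\ell^2\Gamma^2 .
\]
This $C$ is exactly the constant of \cite[Theorem 2]{YLFZ}. We take $q>0$, since otherwise the output vanishes on $\Theta$.

\begin{theorem}[Generalization gap]\label{thm:main}
Let the GCN \eqref{eq:model} be trained by $T$ steps of \eqref{eq:sgd} under Assumptions 1--3. For every $\delta\in(0,1)$, with probability at least $1-\delta$ over $\mathcal S$,
\begin{equation}\label{eq:main}
\gap\le\frac1{\sqrt m}\Bigg\{2\min\big(CT,\ \alpha_\ell q^{K+1}\CX\big)+M\sqrt{\frac{\log\frac1\delta}{2}}\Bigg\}.
\end{equation}
\end{theorem}

To compare this with \cite{YLFZ}, put $a=(K+1)\eta\kappa_1+\eta\kappa_2$, where
\begin{align*}
\kappa_1&=(\nu_\ell\alpha_\sigma^2+\alpha_\ell\nu_\sigma)q^{2K}C_g^2\CX^2+\alpha_\ell\alpha_\sigma^2q^{K-1}C_g^2\CX,\\
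\kappa_2&=\nu_\sigma q^KC_g^2\CX^2\sum_{j=0}^{K-1}(j+1)q^j.
\end{align*}
Theorem 1 of \cite{YLFZ} states that, with probability at least $1-\delta$,
\begin{equation}\label{eq:source}
\gap\le\frac1{\sqrt m}\Bigg\{O(a^T)+M\sqrt{\frac{\log\frac1\delta}{2}}\Bigg\}.
\end{equation}
There $O(a^T)$ abbreviates a multiple of $\Lambda_T=C\sum_{t=0}^{T-1}(1+a)^t$. Indeed, \eqref{eq:source} is obtained from Lemma 1 and Theorem 2 of \cite{YLFZ}, which combine to give
\begin{equation}\label{eq:explicit}
\gap\le\frac{2\Lambda_T}{m}+(4\Lambda_T+M)\sqrt{\frac{\log\frac1\delta}{2m}}.
\end{equation}

\begin{corollary}[The theorem of Yang, Li, Feng and Zhuang]\label{cor:source}
Under the assumptions of \cite{YLFZ}, and for every $\delta\in(0,1)$, the bound \eqref{eq:source} holds with the $O$-term equal to $2\Lambda_T$. If $a\ge1$, it also holds with the $O$-term equal to $2\alpha_\ell q^{K+1}\CX\,a^T$. If $\delta\le e^{-1/2}\approx0.61$, then \eqref{eq:explicit} holds as well, with its exact constants.
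\end{corollary}
\begin{proof}
The three claims follow from \eqref{eq:main}. For the first, $CT\le\Lambda_T$. For the second, $a^T\ge1$. For the third, $2CT\le4\Lambda_T\sqrt{\log(1/\delta)/2}$.
\end{proof}

\textbf{Remarks.}
\begin{itemize}
\item \textbf{Filter and depth.} The dependence on the filter improves from $O(C_g^{2T(K+1)})$ in \cite{YLFZ} to $O(C_g^{K+1})$. If $q\le1$, the right side of \eqref{eq:main} is bounded uniformly in $K$ and $T$. In both results, $\CX$ may grow with the size of the graph.

\item \textbf{The case $a<1$.} Here the $O$-term must be read as $O(\Lambda_T)$, since \eqref{eq:source} is false with a fixed multiple of $a^T$. Take $K=0$, $N=m=1$, $\gL=\X=B=1$, $\sigma(u)=u$, $\theta_0=0$ and $\eta=1/4$. Let the label be a uniform sign, and let $\ell(\hat y,y)=(\hat y-y)^2/2$ on $[-1,1]^2$. Then $a=3/4$, $M=2$ and $\theta_T=(1-a^T)y_1$. The gap equals $\theta_Ty_1$ and tends to $1$, while $M\sqrt{\log(1/\delta)/2}<1/2$ for $\delta=0.9$.
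\end{itemize}

Table~\ref{tab:cmp} compares the two proofs.
\begin{table}[htbp]
\centering\footnotesize
\caption{Ingredients and outcomes of the two proofs.}\label{tab:cmp}
\begin{tabular}{lll}
\toprule
 & Yang et al.\ \cite{YLFZ} & This paper\\
\midrule
Recursions over layers & forward and backward & forward\\
Variation of gradients & estimated in every layer & not needed\\
Analysis of SGD & two coupled runs & sum of step lengths\\
Probabilistic step & stability lemma (quoted) & Lemma~\ref{lem:ball} (proved)\\
Dependence on $T$ & $C\sum_{t<T}(1+a)^t$ & $\min(CT,\alpha_\ell q^{K+1}\CX)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Uniform Upper Bound on a Ball}
The proof of Theorem~\ref{thm:main} has two steps.
\begin{itemize}
\item \textbf{Step 1:} Bound $R-R_{emp}$ uniformly on a fixed ball in $\R^N$.
\item \textbf{Step 2:} Show that $\y(\theta_T)$ lies in such a ball.
\end{itemize}
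They rest on the following lemmas, proved in Appendices A and B.

\begin{lemma}\label{lem:ball}
Let $V\subset\R^N$ be a closed Euclidean ball of radius $r$ that does not depend on $\mathcal S$. With probability at least $1-\delta$,
\[
\sup_{\bv\in V}\big(R(\bv)-R_{emp}(\bv)\big)\le\frac1{\sqrt m}\Bigg\{2\alpha_\ell r+M\sqrt{\frac{\log\frac1\delta}{2}}\Bigg\}.
\]
\end{lemma}

\begin{lemma}\label{lem:net}
For every $\theta\in\Theta$, we have $\|\y(\theta)\|_2\le q^{K+1}\CX$, and the derivative of $\y$ at $\theta$ has operator norm at most $\Gamma$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\|\bd_{\x}\|_2=1$, Lemma~\ref{lem:net} and the chain rule show that each step in \eqref{eq:sgd} has length at most $\eta\alpha_\ell\Gamma$. Since $\Theta$ is convex, the same lemma shows that $\y$ is $\Gamma$-Lipschitz on $\Theta$. Thus every run satisfies
\[
\|\y(\theta_T)-\y(\theta_0)\|_2\le\eta\alpha_\ell\Gamma^2T
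\qquad\text{and}\qquad
\|\y(\theta_T)\|_2\le q^{K+1}\CX .
\]
These inequalities place $\y(\theta_T)$ in two balls, neither of which depends on $\mathcal S$ or on the indices. The smaller radius $r$ satisfies $\alpha_\ell r=\min(CT,\alpha_\ell q^{K+1}\CX)$. Apply Lemma~\ref{lem:ball} to that ball. On the resulting event, $R(\y(\theta_T))-R_{emp}(\y(\theta_T))$ is at most the right side of \eqref{eq:main} for every index sequence, and so is its average.
\end{proof}

\section{Theoretical Implications}\label{sec:impl}
Nothing in this section is needed for Theorem~\ref{thm:main} or Corollary~\ref{cor:source}.

\subsection{Extension to Other Algorithms and Activations}
The estimate $\|\y(\theta)\|_2\le q^{K+1}\CX$ uses only $\theta\in\Theta$ and $|\sigma(u)|\le\alpha_\sigma|u|$. Hence \eqref{eq:main}, with the minimum replaced by its second entry, holds for every algorithm whose output lies in $\Theta$, and it holds for ReLU.

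\subsection{Uniform Stability}
Uniform stability is the intermediate step in \cite{YLFZ} and is of interest in itself. In Appendix C we obtain it by differentiating the proof of Lemma~\ref{lem:net} once more.

\begin{theorem}[Uniform stability]\label{thm:stab}
Suppose that Assumptions 1--3 and the smoothness assumptions hold, and put $\beta=(K+1)\kappa_1+\alpha_\ell\kappa_2$. Let $\theta_T$ and $\theta_T'$ be the outputs of SGD on two training sets of size $m$ that differ in one sample. Then, for every $(\x,y)$,
\[
\frac12\Big|\E_{\mathcal A}\ell(f(\x|\theta_T),y)-\E_{\mathcal A}\ell(f(\x|\theta'_T),y)\Big|
\le\frac Cm\sum_{t=0}^{T-1}(1+\eta\beta)^t .
\]
\end{theorem}

This is the estimate that the proof of \cite[Theorem 2]{YLFZ} establishes. The statement printed there has $\kappa_2$ in place of $\alpha_\ell\kappa_2$. The factor $\alpha_\ell$ is present in the last display of the proof of \cite[Lemma 3]{YLFZ}, but is omitted from the statement of that lemma. Theorem~\ref{thm:stab} gives the printed constant when $\alpha_\ell\le1$. Corollary~\ref{cor:source} holds with the printed $\kappa_2$ for every $\alpha_\ell$.

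\section{Conclusion and Further Remarks}\label{sec:concl}
The generalization theorem of \cite{YLFZ} follows, in a stronger form, from the fact that the output vector of a GCN stays in a ball. The exponential dependence on training time comes from the stability recursion and is not needed in this setting. Our argument relies on two features of the setting: all samples are nodes of one fixed graph, and the features are measured in the Frobenius norm. It does not address samples that each carry their own graph, or bounds in terms of the largest feature norm of a single node.

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section*{APPENDIX A: Proof of Lemma \ref{lem:ball}}
Let $\Phi$ be the supremum in the lemma. Changing one sample changes $\Phi$ by at most $M/m$. By Lemma~\ref{lem:mcd}, it suffices to show that $\E\Phi\le2\alpha_\ell r/\sqrt m$. All suprema below are over $V$.

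Write $\ell_j(\bv)=\ell(\bd_{\x_j}^\top\bv,y_j)$, and define $\tilde\ell_j$ in the same way from an independent copy of $\mathcal S$. Let $\xi_1,\dots,\xi_m$ be independent uniform signs. We have $R(\bv)=\E\tilde\ell_j(\bv)$, and exchanging $\ell_j$ with $\tilde\ell_j$ preserves the joint distribution. Hence
\begin{equation}\label{eq:sym}
m\E\Phi\le\E\sup\sum_j(\tilde\ell_j-\ell_j)
=\E\sup\sum_j\xi_j(\tilde\ell_j-\ell_j)
\le2\,\E\sup\sum_j\xi_j\ell_j .
\end{equation}
Now fix $\mathcal S$. For any bounded function $h$ on $V$,
\begin{align*}
\E_{\xi_j}\sup_{\bv}\{h(\bv)+\xi_j\ell_j(\bv)\}
&=\tfrac12\sup_{\bv,\bv'}\{h(\bv)+h(\bv')+\ell_j(\bv)-\ell_j(\bv')\}\\
&\le\tfrac12\sup_{\bv,\bv'}\{h(\bv)+h(\bv')+\alpha_\ell|\bd_{\x_j}^\top(\bv-\bv')|\}\\
&=\E_{\xi_j}\sup_{\bv}\{h(\bv)+\xi_j\alpha_\ell\bd_{\x_j}^\top\bv\}.
\end{align*}
The last equality holds because, by symmetry in $\bv$ and $\bv'$, the absolute value can be dropped. Apply this for $j=1,\dots,m$ in turn, with the other signs fixed and $h$ the sum of the other terms. With $\mathbf b=\sum_j\xi_j\bd_{\x_j}$ and $\mathbf c$ the center of $V$, we get
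\[
\E_\xi\sup\sum_j\xi_j\ell_j\le\alpha_\ell\,\E_\xi\sup_{\bv}\mathbf b^\top\bv
=\alpha_\ell\,\E_\xi\big[\mathbf b^\top\mathbf c+r\|\mathbf b\|_2\big]\le\alpha_\ell r\sqrt m,
\]
since $\E_\xi\mathbf b=0$ and $\E_\xi\|\mathbf b\|_2^2=m$, even if some nodes are repeated. Substituting into \eqref{eq:sym} finishes the proof.\qed

\section*{APPENDIX B: Proof of Lemma \ref{lem:net}}
We use $\|\mathbf{PQR}\|_F\le\|\mathbf P\|_2\|\mathbf Q\|_F\|\mathbf R\|_2$ throughout. Since $|\sigma(u)|\le\alpha_\sigma|u|$, each layer multiplies the Frobenius norm by at most $q$. Thus $\|\X^{(k)}\|_F\le q^k\CX$, and $k=K+1$ gives the first claim.

Let a dot denote differentiation in a unit direction $(\bU^{(1)},\dots,\bU^{(K+1)})$. Put $u_k=\|\bU^{(k)}\|_F$ and $s_k=u_1+\dots+u_k$, so that $s_0=0$ and $s_k\le\sqrt k$. By \eqref{eq:model},
\begin{equation}\label{eq:dot}
\dot\Z^{(k)}=\gL\big(\dot\X^{(k-1)}\W^{(k)}+\X^{(k-1)}\bU^{(k)}\big),\quad
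\dot\X^{(k)}=\sigma'(\Z^{(k)})\odot\dot\Z^{(k)}.
\end{equation}
Therefore
\[
\|\dot\Z^{(k)}\|_F\le BC_g\|\dot\X^{(k-1)}\|_F+C_g\CX q^{k-1}u_k,\qquad
\|\dot\X^{(k)}\|_F\le\alpha_\sigma\|\dot\Z^{(k)}\|_F .
\]
Induction from $\dot\X^{(0)}=0$ gives
\begin{equation}\label{eq:first}
\|\dot\Z^{(k)}\|_F\le C_g\CX q^{k-1}s_k,\qquad
\|\dot\X^{(k)}\|_F\le\alpha_\sigma C_g\CX q^{k-1}s_k .
\end{equation}
For $k=K+1$ this yields $\|\dot\y\|_2\le\Gamma$.\qed

\section*{APPENDIX C: Proof of Theorem \ref{thm:stab}}
In this appendix, extend $\ell(\cdot,y)$ beyond $I$ by its tangent lines, which preserves $\alpha_\ell$ and $\nu_\ell$. Fix $(\x,y)$ and put $F(\theta)=\ell(f(\x|\theta),y)$. By Lemma~\ref{lem:net}, $\|\nabla F\|\le\alpha_\ell\Gamma$ on $\Theta$.

We claim that $\nabla F$ is $\beta$-Lipschitz on $\Theta$. We may assume that $\sigma$ and $\ell(\cdot,y)$ are $C^2$. Indeed, mollifying them, and subtracting a constant to keep $\sigma(0)=0$, preserves $\alpha_\sigma,\nu_\sigma,\alpha_\ell,\nu_\ell$, and the resulting gradients converge pointwise to $\nabla F$.

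Differentiating \eqref{eq:dot} in the same direction gives
\begin{align*}
\ddot\X^{(k)}={}&\sigma'(\Z^{(k)})\odot\Big[\gL\big(\ddot\X^{(k-1)}\W^{(k)}+2\dot\X^{(k-1)}\bU^{(k)}\big)\Big]\\
&+\sigma''(\Z^{(k)})\odot\dot\Z^{(k)}\odot\dot\Z^{(k)} .
\end{align*}
By \eqref{eq:first}, $s_k^2\le k$ and $\|\mathbf P\odot\mathbf P\|_F\le\|\mathbf P\|_F^2$,
\[
\|\ddot\X^{(k)}\|_F\le q\|\ddot\X^{(k-1)}\|_F
+2\alpha_\sigma^2C_g^2\CX q^{k-2}s_{k-1}u_k
+\nu_\sigma C_g^2\CX^2\,kq^{2k-2}.
\]
Multiply by $q^{K+1-k}$ and sum over $k$. Since $\sum_k2s_{k-1}u_k\le s_{K+1}^2\le K+1$,
\[
\|\ddot\y\|_2\le(K+1)\big(\alpha_\sigma^2C_g^2\CX q^{K-1}+\nu_\sigma C_g^2\CX^2q^{2K}\big)+\kappa_2 .
\]
Hence $|\ddot F|\le\nu_\ell\Gamma^2+\alpha_\ell\|\ddot\y\|_2\le\beta$ in every unit direction. The Hessian is symmetric and $\Theta$ is convex, so the claim follows.

The rest is the argument of Hardt et al.\ \cite{HRS}. Use the same indices in both runs, and put $e_t=\E_{\mathcal A}\|\theta_t-\theta_t'\|$. At each step, independently of the past, the differing sample is drawn with probability $1/m$. Thus
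\[
e_0=0,\qquad e_t\le(1+\eta\beta)e_{t-1}+\frac{2\eta\alpha_\ell\Gamma}{m}.
\]
The expected losses therefore differ by at most $\alpha_\ell\Gamma e_T\le\frac{2C}{m}\sum_{t=0}^{T-1}(1+\eta\beta)^t$.\qed

\begin{thebibliography}{99}
\bibitem{VZ} S. Verma, Z.-L. Zhang, Stability and generalization of graph convolutional neural networks, KDD, 2019. arXiv:1905.01004.
\bibitem{YLFZ} G. Yang, M. Li, H. Feng, X. Zhuang, Deeper insights into deep graph convolutional networks: stability and generalization, arXiv:2410.08473.
\bibitem{BM} P. L. Bartlett, S. Mendelson, Rademacher and Gaussian complexities: risk bounds and structural results, J. Mach. Learn. Res. 3 (2002).
\bibitem{LT} M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, 1991.
\bibitem{MZ} R. Meir, T. Zhang, Generalization error bounds for Bayesian mixture algorithms, J. Mach. Learn. Res. 4 (2003).
\bibitem{EP} R. El-Yaniv, D. Pechyony, Transductive Rademacher complexity and its applications, J. Artif. Intell. Res. 35 (2009). arXiv:1401.3441.
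\bibitem{OS} K. Oono, T. Suzuki, Optimization and generalization analysis of transduction through gradient boosting and application to multi-scale graph neural networks, NeurIPS, 2020. arXiv:2006.08550.
\bibitem{Esser} P. Esser, L. C. Vankadara, D. Ghoshdastidar, Learning theory can (sometimes) explain generalisation in graph neural networks, NeurIPS, 2021.
\bibitem{Lv} S. Lv, Generalization bounds for graph convolutional neural networks via Rademacher complexity, arXiv:2102.10234.
\bibitem{Mart} V. A. Martirosyan, D. Malitesta, H. Talbot, J. H. Giraldo, F. D. Malliaros, Generalization bounds for spectral GNNs via Fourier domain analysis, arXiv:2604.00918.
\bibitem{Abdous} K. Abdous, N. Mrabah, M. Bouguessa, Modeling heterophily in multiplex graphs: an adaptive approach for node classification, arXiv:2605.12699.
\bibitem{BE} O. Bousquet, A. Elisseeff, Stability and generalization, J. Mach. Learn. Res. 2 (2002).
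\bibitem{HRS} M. Hardt, B. Recht, Y. Singer, Train faster, generalize better: stability of stochastic gradient descent, ICML, 2016. arXiv:1509.01240.
\bibitem{ZW} X. Zhou, H. Wang, The generalization error of graph convolutional networks may enlarge with more layers, Neurocomputing (2021).
\bibitem{Cong} W. Cong, M. Ramezani, M. Mahdavi, On provable benefits of depth in training graph convolutional networks, NeurIPS, 2021. arXiv:2110.15174.
\bibitem{NK} V. Nagarajan, J. Z. Kolter, Generalization in deep networks: the role of distance from initialization, arXiv:1901.01672.
\bibitem{TL} H. Tang, Y. Liu, Towards understanding the generalization of graph neural networks, ICML, 2023. arXiv:2305.08048.
\bibitem{Flynn} T. Flynn, The duality structure gradient descent algorithm: analysis and applications to neural networks, arXiv:1708.00523.
\bibitem{McD} C. McDiarmid, On the method of bounded differences, in: Surveys in Combinatorics, Cambridge University Press, 1989.
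\end{thebibliography}
\end{document}
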